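# Approximating the Optimal Dynamic Policy in Network Inventory Management: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repositioning in a closed inventory network with $n$ locations, correlated demand and censored feedback. Existing learning guarantees are relative to the best base-stock policy, whose cost can exceed the optimum by an arbitrary factor. We determine how closely the optimal *dynamic* policy can be approached in quasi-polynomial time. For symmetric or boundedly asymmetric transportation costs, the answer is governed by the largest ratio $\kappa$ of a unit repositioning cost to the corresponding lost-sales cost. From censored data alone, we attain the factor $(1+\varepsilon)(1+4\kappa)$ on every such network, with an additive term $\widetilde O((1+\kappa)n^2T^{3/4})$. With uncensored samples or independent locations, the factor improves to $(1+\varepsilon)\max\{1,\kappa\}$, which is an approximation scheme when $\kappa\le1$. This threshold is sharp. For every $\kappa>1$, a factor $1+c(\kappa-1)$ is NP-hard to attain, even with known demand and against base-stock policies. The main tool is a volatility theorem: amplifying the fluctuations of customer flows by $1+\eta$ multiplies the optimal cost by at most $1+O(\eta\log^2n)$.

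## 1 INTRODUCTION

A vehicle-sharing operator repeatedly decides how much of the imbalance left by customers to undo. Jiang, Jiang and Shen (2026) model this as an average-cost Markov decision process (MDP) on the simplex and learn the best base-stock policy with regret $\widetilde O(T^{n/(n+1)})$. They choose that benchmark because the optimal dynamic policy is regarded as computationally out of reach.

The benchmark can be far from optimal. A base-stock policy reverses every fluctuation at once, whereas a good policy lets most fluctuations cancel.

Competing with the true optimum raises three difficulties. First, dynamic programming takes time exponential in $n$. Second, the optimal cost can be tiny compared with the cost of moving the fleet, so a fixed additive error per period says little. Third, a fixed fleet cannot overstock all locations together, so the joint demand distribution cannot be sampled.

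Our contributions are as follows.

1. **Learning Within a Network-Independent Factor:** Using censored data, our algorithm `ProxyR` comes within a factor $(1+\varepsilon)(1+4\kappa)$ of every dynamic policy (Theorem 5.1). It needs no convexity, independence or mixing assumption. Its running time is quasi-polynomial in $n$ and $T$ when transportation costs have bounded asymmetry.

2. **An Approximation Scheme:** With uncensored samples, or with censored data from independent locations, the factor is $(1+\varepsilon)\max\{1,\kappa\}$. To our knowledge, this gives the first multiplicative approximation scheme for optimal dynamic repositioning with an unbounded number of locations.

3. **A Volatility Theorem:** We prove that the optimal cost is stable, in the *relative* sense, under amplification of the flow fluctuations (Theorem 4.2). This holds for every demand distribution, however small the optimal cost is. It is the step that makes our guarantees multiplicative.

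4. **A Matching Lower Bound:** For every $\kappa>1$, it is NP-hard to attain the factor $1+c(\kappa-1)$, where $c>0$ is an absolute constant (Theorem 5.3). Approximation schemes therefore stop exactly at $\kappa=1$, and the linear dependence on $\kappa$ is optimal.

Two gaps remain. The running time is quasi-polynomial rather than polynomial. With censoring and arbitrary correlation together, we do not obtain the factor $1+\varepsilon$ for fixed $\kappa\le1$.

## 2 RELATED LITERATURE

**Network Inventory Management and Vehicle Sharing.** Benjaafar et al. (2022) prove convexity of the value function under a cost condition and give a cutting-plane method. He et al. (2020) use robust optimization, and Akturk et al. (2025) obtain asymptotic guarantees from a mean-field model. Elmachtoub and Shi (2026) compare static and dynamic policies in a queueing model.

The closest works are Jiang, Jiang and Shen (2026), whose model we use, and Jiang, Sun and Shen (2025). The latter obtain $O(n^{2.5}\sqrt T)$ regret against base-stock policies when lost-sales costs dominate repositioning costs. Without that condition, they formulate the offline problem as a mixed-integer program. Our upper bound replaces their benchmark by the optimal policy. Our lower bound shows that their condition cannot be relaxed by any constant factor for efficient learners.

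**Multistage Stochastic Programming.** The complexity bounds of Lan (2022) for dual dynamic programming are exponential in the dimension. Zhang and Jaillet (2025) and Cetin et al. (2025) achieve additive error $\varepsilon T$ with $\exp(\mathrm{poly}(1/\varepsilon))$ work per decision, for convex and packing problems with a simulator. When the optimal average cost is $1/\mathrm{poly}(n)$, these bounds give a multiplicative guarantee only in exponential time.

Our policies are related to polynomial decision rules (Bampou and Kuhn, 2011) and constant-depth decision rules (Guigues et al., 2021). Smoothing a function by the noise operator and then truncating its expansion is a standard device (Klivans et al., 2004; O'Donnell, 2014). Applied to a policy, it yields a policy for a *less volatile* system. The volatility theorem pays for that difference.

**Tree Embeddings.** We use the embedding of Fakcharoenphol et al. (2004), as is common for the $k$-taxi problem (Coester and Koutsoupias, 2019). Keeping slack at every level of a hierarchy appears in Kanoria (2021). Our depth reduction adapts the contraction of Bansal et al. (2015). The tree enters only our analysis, so its distortion affects the running time and not the approximation factor.

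## 3 MODEL

### 3.1 Problem Setup

Let $n\ge2$, let $\mathcal H=\{y\in\mathbb R^n:\sum_iy_i=1\}$, and let $\Delta\subset\mathcal H$ be the simplex. In period $t$, the operator sees $x_t\in\Delta$ and repositions to $y_t\in\Delta$. A demand vector $d_t\ge0$ and a row-stochastic matrix $P_t$ are then drawn from a joint law $\mu$, independently across periods. The operator observes $y_t\wedge d_t$ and $P_t$, and

$$x_{t+1}=y_t+(P_t^\top-I)(y_t\wedge d_t).$$

The period cost is $M(y_t-x_t)+L_t$. Here $M$ is the minimum-cost flow value for unit costs $c_{ij}>0$, and

$$L_t=\sum_i\ell_{t,i}(d_{t,i}-y_{t,i})^+,\qquad \ell_{t,i}=\sum_jl_{ij}P_{t,ij}.$$

Write $f(y)=\mathbb E\sum_i\ell_i(d_i-y_i)^+$ for the expected lost-sales cost.

We scale costs so that $c_{ij},l_{ij}\le1$. We also assume $d_i\le1$. Demand above $1$ is never served and adds the same nonnegative cost to every policy, so this assumption does not affect our upper bound.

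**Cost Parameters.** Let $\bar c_{ij}$ be the shortest-path cost from $i$ to $j$. Then $\rho_{ij}=\max\{\bar c_{ij},\bar c_{ji}\}$ is a metric. Define

$$\kappa=\max_{i\ne j}\frac{\rho_{ij}}{l_{ij}},\qquad \beta=\max_{i\ne j}\frac{\rho_{ij}}{\bar c_{ij}}.$$

For symmetric costs, $\beta=1$, and $\kappa\le1$ says that losing a trip costs at least as much as driving the vehicle back.

Let $\|\cdot\|$ be the transportation norm of $\rho$ on zero-sum vectors. The function $M$ is convex and subadditive, and

$$M(u)\le\|u\|\le\beta M(u),\qquad\|u\|\le\tfrac12\|u\|_1.\tag{1}$$

Since $(P^\top-I)s=\sum_{i,j}s_iP_{ij}(e_j-e_i)$, every $s\in\mathbb R^n$ satisfies

$$\|(P^\top-I)s\|\le\sum_i|s_i|\sum_jP_{ij}\rho_{ij}\le\kappa\sum_i\ell_i|s_i|.\tag{2}$$

### 3.2 Performance Metric

**Benchmark Policy.** A *dynamic policy* $\pi$ may know $\mu$, randomize, and use the entire uncensored past. Let $\mathrm{Rep}_T^\pi$ and $\mathrm{Lost}_T^\pi$ be its expected total repositioning and lost-sales costs over $T$ periods. Let $\mathrm{OPT}_T$ be the infimum of their sum. Let $\mathrm{BS}_T$ be the same infimum over base-stock policies, which use a constant $y_t$.

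The ratio between these benchmarks is unbounded. Take two locations with unit costs and $x_1=(1,0)$, and let $1/\sigma$ be an integer. In each period, a fair coin picks one location, where demand $\sigma$ wishes to travel to the other. A base-stock policy pays $\sigma$ per period in the long run, since each unit is either lost or moved back. Never repositioning gives a random walk with uniform stationary law on $\{0,\sigma,\dots,1\}$, and it pays only $\sigma^2/(1+\sigma)$.

**Approximation Factor.** An algorithm with expected total cost $\mathrm{Cost}_T$ *attains factor* $A$ if $\mathrm{Cost}_T\le A\cdot\mathrm{OPT}_T+\mathrm{poly}(n)\,T^{1-a}$ for a constant $a>0$ that does not depend on $n$.

## 4 ALGORITHM DESIGN

We replace the network by a convex proxy that can be sampled (Section 4.1). We then show that the proxy has a near-optimal policy with a short description (Section 4.2). The algorithm repeatedly optimizes over such policies (Section 4.3).

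### 4.1 Convex Proxies for the MDP

A *proxy* is a law $\nu$ on scenarios $\xi=(w,d,\lambda,Q)$. Here $w$ is a bounded zero-sum vector, $d\in[0,1]^n$, $\lambda\in[0,1+\kappa]^n$, and $Q$ is row-stochastic with $\sum_jQ_{ij}\rho_{ij}\le\lambda_i$. For $y,y'\in\mathcal H$, define

$$\begin{aligned}
X(y,\xi)&=y+w-(Q^\top-I)(d-y)^+,\\
G(y,\xi)&=\langle\lambda,(d-y)^+\rangle+(4+2\kappa)\|y^-\|_1,\\
\Phi(y,y',\xi)&=M(y'-X(y,\xi))+G(y,\xi).
\end{aligned}$$

Thus $X$ is the next state, and $\Phi$ is the cost of stocking $y$ and then moving to $y'$. The penalty on the negative part $y^-$ replaces the constraint $y\ge0$.

A *sweep* is a run of $n$ periods in which the whole fleet is placed at each location in turn. It reveals an uncensored draw of $(d_i,P_{i\cdot})$ for each $i$, independently across $i$. We use two proxies.

- **Exact proxy.** From an uncensored draw $(d,P)\sim\mu$, set $w=(P^\top-I)d$, $Q=P$ and $\lambda=\max\{1,\kappa\}\ell$. Then $X$ is the true transition. If the pairs $(d_i,P_{i\cdot})$ are independent across locations, one sweep supplies such a draw.
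- **Censored proxy.** Fix $S\in\Delta$. Stock $S$ for one period and record $w=(P^\top-I)(S\wedge d)$. Take the scenario's $d$ and $\lambda=(1+\kappa)\ell$ from a separate sweep, and set $Q=I$.

The censored proxy keeps the correlations among the flows served at $S$. It needs only marginal distributions for lost sales.

Put $K=6+3\kappa$ and $\Pi(y)=y^+/\|y^+\|_1\in\Delta$.

**Lemma 4.1.** *For every scenario $\xi$:*

(a) *$\Phi$ is jointly convex in $(y,y')$ and $K$-Lipschitz in each argument for $\|\cdot\|_1$. The map $X(\cdot,\xi)$ is nonexpansive for $\|\cdot\|_1$.*

(b) *$\|y'-y-w\|\le\beta\,\Phi(y,y',\xi)$ and $\Phi(y,y',\xi)\le\|y'-y-w\|+2G(y,\xi)$.*

(c) *$\|\Pi(y)-y\|+\|X(\Pi(y),\xi)-X(y,\xi)\|+G(\Pi(y),\xi)\le G(y,\xi)$.*

### 4.2 Key Structural Results

Let $\xi_1,\dots,\xi_H$ be i.i.d. with law $\nu$. A *plan* is a sequence $Y=(Y_1,\dots,Y_{H+1})$ in which $Y_t$ is a bounded measurable $\mathcal H$-valued function of $\xi_1,\dots,\xi_{t-1}$. It is *cyclic* if it is $\Delta$-valued and $Y_{H+1}=Y_1$. It has *degree at most $k$* if each $Y_t$ is a sum of functions that each depend on at most $k$ scenarios.

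Let $\bar w=\mathbb Ew$ and $\zeta_t=w_t-\bar w$, and define

$$J_\eta(Y)=\sum_{t=1}^H\mathbb E\,\Phi(Y_t,\,Y_{t+1}-\eta\zeta_t,\,\xi_t),\qquad J=J_0.$$

This is the cost of $Y$ when the flow $w_t$ is replaced by $\bar w+(1+\eta)\zeta_t$.

**Theorem 4.2 (Volatility).** *There is an absolute constant $C$ such that, with $\alpha=C\beta\log^2n\ge2\beta$, the following holds for every proxy. For every cyclic plan $Y$ and every $\eta\in[0,1]$, some $\Delta$-valued plan $W$ satisfies*

$$J_\eta(W)\le(1+\eta\alpha)J(Y).$$

The proof, in Appendix A, extracts a safety stock and a buffer from the marginal distributions of $Y$. Every set of locations forces $Y$ to pay for the fluctuations that its buffer cannot absorb. We then share the buffer among the nodes of a tree and match all these lower bounds at once, with twice the fluctuation.

**Lemma 4.3 (Short Plans).** *Let $\varepsilon\in(0,1]$ and $k=\lceil6\alpha\varepsilon^{-1}\ln(2KnH)\rceil$. For every cyclic plan $Y$, there is a plan $\widehat W$ of degree at most $k$ with $\widehat W_1\in\Delta$ and*

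$$J(\widehat W)\le(1+\varepsilon)J(Y)+1.$$

### 4.3 ProxyR Algorithm

Suppose we have $H$ independent batches of $m$ scenarios. Let $\widehat{\mathbb E}$ denote the average over independent uniform indices $j_t\in[m]$, where $\xi_t$ is member $j_t$ of batch $t$. For $h\le H$ and $x\in\mathcal H$, define

$$V_h(x)=\inf\ \widehat{\mathbb E}\sum_{t=h}^H\big[M(Y_t-X_t)+G(Y_t,\xi_t)\big],\qquad X_h=x,\quad X_{t+1}=X(Y_t,\xi_t).\tag{3}$$

The infimum is over $\mathcal H$-valued functions $Y_t(j_h,\dots,j_{t-1})$ of degree at most $k$. In particular, $Y_h$ is a constant. Set $V_{H+1}=0$.

**Algorithm 1** `ProxyR`: Proxy-Based Repositioning

1. Set $H=\lceil T^{1/4}\rceil$ and $m=H^2$, and take $k$ from Lemma 4.3.
2. For the censored proxy, perform $m$ sweeps and let $S$ minimize the resulting empirical estimate of $f$ over $\Delta$.
3. Collect $H$ independent batches of $m$ proxy scenarios.
4. Split the remaining periods into blocks of length $H$. In period $h$ of a block, observe the state $x$, solve (3) to expected accuracy $1/H$, and reposition to $\Pi(Y_h)$.

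Step 4 uses only the current inventory, so censoring does not obstruct its execution.

**Lemma 4.4 (Computation).** *Each decision in Step 4 takes $(mH)^{O(k)}\mathrm{poly}(n,K)$ arithmetic operations and solutions of polynomial-size linear programs.*

## 5 PERFORMANCE ANALYSIS

### 5.1 Upper Bound

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$ and $T\ge2$. For every instance and every dynamic policy $\pi$, Algorithm 1 satisfies*

$$\mathrm{Cost}_T\le(1+\varepsilon)\big(\mathrm{Rep}_T^\pi+\gamma\,\mathrm{Lost}_T^\pi\big)+O\big((1+\kappa)n^2T^{3/4}\sqrt{\log T}\big).$$

*Here $\gamma=1+4\kappa$ for the censored proxy, and $\gamma=\max\{1,\kappa\}$ for the exact proxy. Up to a polynomial factor in the input length, the running time is*

$$\exp\Big(O\big(\beta\varepsilon^{-1}\log^2n\,\log^2(nT(1+\kappa))\big)\Big).$$

*Proof Sketch.* Each block of $\pi$ yields a cyclic plan for the proxy, and Lemma 4.3 turns it into a feasible solution of (3). Fixing the first scenario of a plan does not raise its degree, so the functions $V_h$ satisfy a Bellman inequality. They are Lipschitz for $\|\cdot\|$. By (2), the discrepancy between real and proxy transitions can therefore be charged to lost sales. Appendix C gives the full proof. □

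**Remark 5.2.** The additive term does not depend on $\varepsilon$. Taking $\varepsilon=1/T$ gives regret $\widetilde O(n^2T^{3/4})$ for independent locations with $\kappa\le1$. For $n\ge4$, this is below the $\Omega(T^{n/(n+1)})$ bound that Jiang, Jiang and Shen (2026, Theorem 5.3) derive from independent locations with zero repositioning cost. Their argument has a gap: the last step of their Lemma D.2 replaces coordinatewise indicators by a smaller global indicator inside an upper bound. Their instances are convex with observable subgradients, so online gradient descent (Zinkevich, 2003) has regret $O(\sqrt{nT})$ on them.

### 5.2 Lower Bound

**Theorem 5.3.** *There is an absolute constant $c_*>0$ such that the following holds for every rational $\kappa>1$. Suppose an algorithm is given $\mu$ explicitly and guarantees*

$$\mathrm{Cost}_T\le\big(1+c_*(\kappa-1)\big)\mathrm{BS}_T+\mathrm{poly}(n)\,T^{1-a}$$

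*for a constant $a>0$, on all instances with ratio $\kappa$, symmetric costs and four demand scenarios. If it runs in time polynomial in $n$ and $T$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in quasi-polynomial time, then every problem in NP has a randomized quasi-polynomial algorithm.*

The reduction must defeat dynamic policies, which could violate a constraint in alternating directions and let the imbalances cancel. We prevent this by representing each constraint with two locations. A coin, tossed after the decision, selects which of them receives the imbalance. Violations then accumulate as a martingale that the operator must pay to control. Appendix D gives the proof.

Since $\mathrm{OPT}_T\le\mathrm{BS}_T$, the two theorems combine as follows.

**Corollary 5.4.** *Assume that NP has no randomized quasi-polynomial algorithms, and consider symmetric costs. With uncensored samples, the infimum of the factors attainable in quasi-polynomial time is $1$ for $\kappa\le1$ and lies in $[1+c_*(\kappa-1),\,\kappa]$ for $\kappa>1$. With censored feedback, it is at most $1+4\kappa$, and the same lower bound applies.*

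## 6 CONCLUSION

How well the optimal repositioning policy can be approximated in quasi-polynomial time is decided by a cost ratio, whatever the size of the network. Up to the threshold $\kappa=1$ there is an approximation scheme. Beyond it, the best factor is $1+\Theta(\kappa-1)$, and censoring costs at most a further constant factor.

The results are theoretical, and we do not claim that Algorithm 1 is practical. Three questions remain open: whether a network-independent factor is attainable in polynomial time, whether $1+\varepsilon$ is efficiently attainable from censored and correlated demand, and whether the dependence on $\beta$ can be removed.

# Supplementary Materials

## A Proof of the Volatility Theorem

### A.1 Preliminaries

For a vector $u$ and a set $C\subseteq[n]$, write $u(C)=\sum_{i\in C}u_i$.

**The Huber function.** For $r>0$, let $\psi_r(z)=z^2/(2r)$ when $|z|\le r$, and $\psi_r(z)=|z|-r/2$ otherwise. It is convex and 1-Lipschitz. Put

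$$D_r(z,h)=\psi_r(z+h)-\psi_r(z)-\psi_r'(z)h.$$

The quantity $|\psi_r'(z+s)-\psi_r'(z)|$ is always at most $\min\{2,|s|/r\}$. When $|z|\le r/2$, it is at least $\min\{1/2,|s|/r\}$. Integrating gives

$$0\le D_r(z,h)\le\min\{2|h|,\,h^2/(2r)\},\tag{A.1}$$

$$D_r(z,h)\ge\min\{|h|/4,\,h^2/(2r)\}\quad\text{if }|z|\le r/2.\tag{A.2}$$

**Hierarchies.** A *hierarchy* is a rooted tree of subsets of $[n]$ whose root is $[n]$, whose leaves are the singletons, and in which the children of a node partition it. For a non-root node $C$, let $C^\uparrow$ be its parent and let $\omega_C$ be the $\rho$-diameter of $C^\uparrow$. Sums over $C$ run over non-root nodes.

**Lemma A.1** (Fakcharoenphol et al., 2004). *For every metric $\rho$ on $[n]$, there is a random hierarchy such that, for all $i,j$,*

$$\mathbb E\sum_C\omega_C|\mathbf 1_C(i)-\mathbf 1_C(j)|\le C_0\,\rho_{ij}\log n,$$

*where $C_0$ is an absolute constant.*

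This is their stretch bound, because the edge above $C$ in their tree has length at least a constant multiple of $\omega_C$. Applying it to an optimal transport plan for a zero-sum vector $u$ gives

$$\mathbb E\sum_C\omega_C|u(C)|\le C_0\|u\|\log n.\tag{A.3}$$

### A.2 Proof of Theorem 4.2

Let $v=J(Y)/H$. Choose $t$ uniformly in $[H]$ and write $(y,y',\xi)=(Y_t,Y_{t+1},\xi_t)$. Then $\xi\sim\nu$ is independent of $y$. Since the plan is cyclic, $y'$ has the same law as $y$.

Put $U=y'-y-w$ and $g(z)=\mathbb E_\xi G(z,\xi)$ for $z\in\mathbb R^n$. We have $g(z)=\sum_ig_i(z_i)$, where each $g_i$ is nonnegative, convex and nonincreasing. Lemma 4.1(b) and the identity $\mathbb EU=-\bar w$ give

$$\mathbb Eg(y)\le v,\qquad\|\bar w\|\le\mathbb E\|U\|\le\beta v.\tag{A.4}$$

It suffices to construct a $\Delta$-valued plan $Z$ with $J_1(Z)\le\alpha Hv$. By joint convexity, $W=(1-\eta)Y+\eta Z$ then satisfies

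$$J_\eta(W)\le(1-\eta)J(Y)+\eta J_1(Z)\le(1+\eta\alpha)J(Y).$$

By Lemma 4.1(b),

$$J_1(Z)\le\sum_{t=1}^H\mathbb E\big[\|Z_{t+1}-Z_t-2\zeta_t\|+\|\bar w\|+2g(Z_t)\big].\tag{A.5}$$

**Step 1: Safety stock and buffer.** Define

$$\bar y=\mathbb Ey,\qquad a_i=\mathbb E\min\{y_i,\bar y_i\},\qquad\sigma_i=\mathbb E|y_i-\bar y_i|=2(\bar y_i-a_i),\qquad\sigma=\sum_i\sigma_i.$$

If $\sigma=0$, then $U=-w$, and the constant plan $Z\equiv\bar y$ suffices by (A.4) and (A.5).

Otherwise, put $b_i=\sigma_i+\sigma/n$. Since $\sum_ia_i=1-\sigma/2$ and $\sum_ib_i=2\sigma$, we have $a+b/4\in\Delta$. Jensen's inequality, used twice, gives

$$g_i(a_i)\le\mathbb Eg_i(\min\{y_i,\bar y_i\})\le\mathbb Eg_i(y_i)+g_i(\bar y_i)\le2\,\mathbb Eg_i(y_i).$$

Therefore

$$g(z)\le2v\quad\text{for all }z\ge a.\tag{A.6}$$

**Step 2: A lower bound for each set.** For nonempty $C\subseteq[n]$, let

$$q_C=\mathbb E\min\{|\zeta(C)|,\ \zeta(C)^2/b(C)\}.$$

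We claim that

$$q_C\le32\,\mathbb E|U(C)|.\tag{A.7}$$

Let $z=(y-\bar y)(C)$, $z'=(y'-\bar y)(C)$ and $r=4b(C)$. Then $z'=z+\zeta(C)+U(C)-\mathbb EU(C)$. Since $\mathbb E|z|\le b(C)$, we have $|z|\le r/2$ with probability at least $1/2$. The variable $\zeta(C)$ is centered and independent of $z$. Hence (A.1) and (A.2) give

$$0=\mathbb E\psi_r(z')-\mathbb E\psi_r(z)\ge\mathbb ED_r(z,\zeta(C))-2\,\mathbb E|U(C)|\ge\frac{q_C}{16}-2\,\mathbb E|U(C)|.$$

This proves (A.7). By (A.3) and (A.4), we may fix a hierarchy with

$$\sum_C\omega_Cq_C\le32\,C_0\,\beta v\log n.\tag{A.8}$$

**Step 3: Sharing the buffer.** Give node $C$ the rank $\lfloor\log_2b(C)\rfloor$. At most one child of a node has the same rank as that node. The hierarchy therefore splits into downward paths of constant rank, which we call *chains*. The top node of a chain is its *head*.

Let $\pi_C$ be the probability vector proportional to $b$ on the lowest node of the chain containing $C$. Put $h_C=\pi_C-\pi_{C^\uparrow}$. Both vectors are supported in $C^\uparrow$, so $\|h_C\|\le\omega_C$. Also, $h_C=0$ unless $C$ is a head.

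Since $\pi_{\{i\}}=e_i$, we have $\sum_{C\ni i}h_C=e_i-\pi_{[n]}$. Thus every zero-sum vector $u$ satisfies

$$u=\sum_Cu(C)\,h_C.\tag{A.9}$$

Put $R=\log_2n+3$. We claim that

$$\sum_Cb(C)|h_{C,i}|\le4Rb_i\quad\text{for all }i.\tag{A.10}$$

For each non-root head $C$, bound $|h_{C,i}|$ by $\pi_{C,i}+\pi_{C^\uparrow,i}$, and group the resulting terms by chain. Consider a chain with head $A$. The heads whose parents lie on this chain are disjoint subsets of $A$, so the total coefficient of $\pi_{A,i}$ is at most $2b(A)$.

The lowest node of the chain has $b$-mass greater than $b(A)/2$. Hence $\pi_{A,i}\le2b_i/b(A)$, and $\pi_{A,i}=0$ if $i\notin A$. Each head containing $i$ therefore contributes at most $4b_i$. These heads have distinct ranks and masses in $[\sigma/n,2\sigma]$, so there are at most $R$ of them. This proves (A.10).

**Step 4: The plan.** Put $r_C=b(C)/(16R)$ and $z_{C,1}=0$. Let $z_{C,t+1}$ be the projection of $z_{C,t}+2\zeta_t(C)$ onto $[-r_C,r_C]$. Denote the overflow by

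$$o_{C,t}=z_{C,t}+2\zeta_t(C)-z_{C,t+1},$$

and define

$$Z_t=a+b/4+\sum_Cz_{C,t}\,h_C.$$

By (A.10), $Z_t\ge a\ge0$. Hence $Z_t\in\Delta$, and $g(Z_t)\le2v$ by (A.6). By (A.9),

$$\|Z_{t+1}-Z_t-2\zeta_t\|=\Big\|\sum_Co_{C,t}h_C\Big\|\le\sum_C\omega_C|o_{C,t}|.$$

The function $\psi_{r_C}$ has slope $\pm1$ outside $[-r_C,r_C]$, so

$$\psi_{r_C}(z_{C,t}+2\zeta_t(C))=\psi_{r_C}(z_{C,t+1})+|o_{C,t}|.$$

Take expectations and telescope. Since $\zeta_t$ is centered and independent of $z_{C,t}$, (A.1) gives

$$\sum_{t=1}^H\mathbb E|o_{C,t}|\le\sum_{t=1}^H\mathbb ED_{r_C}(z_{C,t},2\zeta_t(C))\le32RH\,q_C.$$

Substituting into (A.5) and using (A.8),

$$J_1(Z)\le Hv\,\big(1024\,C_0\,\beta R\log n+\beta+4\big)=O(\beta\log^2n)\,Hv.\qquad\square$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 4.1

Write $A=Q^\top-I$. As in (2), $\|As\|\le\sum_i\lambda_i|s_i|$.

(a) Increasing $s$ by a vector $s'\ge0$ lowers $M(y'-y-w+As)$ by at most $\|As'\|\le\langle\lambda,s'\rangle$. Therefore

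$$\Phi(y,y',\xi)=(4+2\kappa)\|y^-\|_1+\min_{s\ge0,\ s\ge d-y}\big\{M(y'-y-w+As)+\langle\lambda,s\rangle\big\},$$

which is jointly convex.

Next, $X(y,\xi)=w+(y\vee d)-Q^\top(d-y)^+$. When $y_i$ changes, the absolute changes in $y_i\vee d_i$ and $(d_i-y_i)^+$ add up to the absolute change in $y_i$. Since $Q$ is row-stochastic, $X$ is nonexpansive. The function $G$ is $(5+3\kappa)$-Lipschitz, and (1) gives the Lipschitz bound for $\Phi$.

(b) We have $\|X(y,\xi)-y-w\|=\|A(d-y)^+\|\le G(y,\xi)$. Both claims follow from (1) and the triangle inequality.

(c) We have $\|\Pi(y)-y\|_1=2\|y^-\|_1$. Each of the two norms is therefore at most $\|y^-\|_1$. The lost-sales term rises by at most $2(1+\kappa)\|y^-\|_1$, and the penalty $(4+2\kappa)\|y^-\|_1$ disappears. □

### B.2 Proof of Lemma 4.3

Take $\eta=\varepsilon/(3\alpha)$ and $p=1/(1+\eta)$. Let $W$ be the plan from Theorem 4.2.

**Step 1: Smoothing.** Let $\mathbb E_t$ integrate out $\xi_t$, and put $\mathsf N_t=p\,\mathrm{Id}+(1-p)\mathbb E_t$. This operator keeps $\xi_t$ with probability $p$ and otherwise resamples it. Define

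$$\widetilde W_t=\mathsf N_1\cdots\mathsf N_{t-1}W_t,\qquad B_t=\mathsf N_1\cdots\mathsf N_{t-1}W_{t+1}.$$

Resampling the past preserves the joint law of the scenarios. By Jensen's inequality,

$$\phi_t:=\mathbb E\,\Phi(\widetilde W_t,B_t-\eta\zeta_t,\xi_t)\le\mathbb E\,\Phi(W_t,W_{t+1}-\eta\zeta_t,\xi_t).$$

Put $U_t=B_t-\eta\zeta_t-\widetilde W_t-w_t$. Lemma 4.1(b) gives $\mathbb E\|U_t\|\le\beta\phi_t$. Moreover,

$$B_t-\mathbb E_tB_t=(1+\eta)\zeta_t+U_t-\mathbb E_tU_t.$$

Since $\widetilde W_{t+1}=\mathsf N_tB_t$ and $(1-p)(1+\eta)=\eta$, it follows that

$$\widetilde W_{t+1}=B_t-\eta\zeta_t-(1-p)(U_t-\mathbb E_tU_t).$$

The function $\Phi$ is 1-Lipschitz in its second argument for $\|\cdot\|$, and $1-p\le\eta$. Hence

$$J(\widetilde W)\le(1+2\eta\beta)\sum_t\phi_t\le(1+\eta\alpha)^2J(Y)\le(1+\varepsilon)J(Y).$$

**Step 2: Truncation.** Every bounded function $F$ of independent variables has an orthogonal decomposition $F=\sum_AF^A$, where

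$$F^A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E[F\mid\xi_{A'}].\tag{B.1}$$

The product of the operators $\mathsf N_t$ multiplies $F^A$ by $p^{|A|}$ (O'Donnell, 2014, Chapter 8).

Set $\widehat W_t=\sum_{|A|\le k}p^{|A|}W_t^A$. This operation is linear and fixes constants. Thus $\widehat W$ is an $\mathcal H$-valued plan of degree at most $k$, and $\widehat W_1=W_1\in\Delta$.

Each coordinate of $W_t$ lies in $[0,1]$, so orthogonality gives $\mathbb E\|\widehat W_t-\widetilde W_t\|_1\le np^k$. By Lemma 4.1(a),

$$J(\widehat W)\le J(\widetilde W)+2KnHp^k.$$

The last term is at most $1$, because $p^k\le e^{-\eta k/2}$. □

### B.3 Proof of Lemma 4.4

Parametrize each $Y_t$ by a constant in $\mathcal H$ and one table $[m]^A\to\{u:\sum_iu_i=0\}$ for each nonempty $A\subseteq\{h,\dots,t-1\}$ with $|A|\le k$. There are at most $nH(mH+1)^k$ parameters.

The objective in (3) equals

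$$M(Y_h-x)+\sum_{t=h}^{H-1}\widehat{\mathbb E}\,\Phi(Y_t,Y_{t+1},\xi_t)+\widehat{\mathbb E}\,G(Y_H,\xi_H).$$

By Lemma 4.1(a), it is convex in the parameters.

For $x\in\Delta$, the constant plan $Y\equiv x$ has value at most $KnH$ under either proxy. Because of the penalty on negative parts, every plan that is at least as good has $\widehat{\mathbb E}\|Y_t\|_1\le1+KnH$. Each value of $j_{A'}$ has probability $m^{-|A'|}$. By (B.1), such a plan therefore has a representation with all entries bounded by $(m+1)^k(1+KnH)$.

Sampling one index path and solving $O(H)$ linear programs gives an unbiased subgradient of norm at most $(mH)^{O(k)}\mathrm{poly}(n,K)$. On a convex set of diameter $D$ with stochastic subgradients of norm at most $\Gamma$, the projected stochastic subgradient method has expected error $O(D\Gamma/\sqrt N)$ after $N$ steps (Nemirovski et al., 2009). Taking $N=O((D\Gamma H)^2)$ proves the lemma. □

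## C Proof of the Upper Bound

*Proof of Theorem 5.1.* The running time follows from Lemma 4.4. We bound the cost in five steps.

**Step 1: Coupling the proxy with the network.** For the exact proxy, put $\tau=0$ and $\gamma_0=\max\{1,\kappa\}$, and let $S\in\Delta$ be arbitrary. For the censored proxy, put $\tau=\kappa$ and $\gamma_0=1+\kappa$. In both cases, $\gamma_0\ge1+\tau$ and $\gamma=\gamma_0+3\tau$. We condition on $S$ in Steps 3 and 4.

Couple a real draw $(d,P)$ with a scenario $\xi\sim\nu$ as follows. For the exact proxy, build $\xi$ from $(d,P)$. For the censored proxy, take $w=(P^\top-I)(S\wedge d)$ and add an independent sweep. This coupling is used only in the analysis.

Let $x^+(y)$ be the real next state. We have

$$|y_i\wedge d_i-S_i\wedge d_i|\le(d_i-y_i)^++(d_i-S_i)^+.$$

With (2), this shows that in both cases every $y\in\Delta$ satisfies

$$\mathbb E\|x^+(y)-X(y,\xi)\|\le\tau\big(f(y)+f(S)\big),\qquad\mathbb EG(y,\xi)=\gamma_0f(y).\tag{C.1}$$

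**Step 2: Sampling error.** Suppose $\varphi(\cdot,\xi)$ is integrable and $K$-Lipschitz on $(\Delta,\|\cdot\|_1)$. For $m$ i.i.d. samples $\xi^1,\dots,\xi^m$,

$$\mathbb E\sup_{y\in\Delta}\Big[\mathbb E_\xi\varphi(y,\xi)-\frac1m\sum_j\varphi(y,\xi^j)\Big]\le s_m:=C_1K\sqrt{\frac{n\log m}{m}},\tag{C.2}$$

where $C_1$ is an absolute constant. To see this, subtract $\varphi(e_1,\xi)$. This leaves the left side unchanged and bounds the function by $2K$. Then apply Hoeffding's inequality on a $1/m$-net of size at most $(3m)^n$.

For the censored proxy, $S$ is an empirical minimizer of $f$. Thus (C.2) gives

$$\mathbb Ef(S)\le\min_\Delta f+s_m.\tag{C.3}$$

**Step 3: One block of the algorithm.** The state $x$ enters (3) only through $M(Y_h-x)$. Therefore $|V_h(x)-V_h(x')|\le\|x-x'\|$.

Let $F_h(y)$ be the mean of $G(y,\xi)+V_{h+1}(X(y,\xi))$ under $\nu$, and let $\widehat F_h(y)$ be its mean over batch $h$. The function $V_{h+1}$ depends only on later batches. By Lemma 4.1(a) and (C.2), the error $E_h=\sup_{y\in\Delta}(F_h-\widehat F_h)(y)$ satisfies $\mathbb EE_h\le s_m$.

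Consider any feasible solution of (3). After fixing $j_h$, the remaining functions are feasible for stage $h+1$. The value of the solution is thus at least $M(Y_h-x)+\widehat F_h(Y_h)$. By Lemma 4.1(c), replacing $Y_h$ with $\Pi(Y_h)$ does not increase this expression. Averaging over the solver's randomness, the chosen action $y$ therefore satisfies

$$\mathbb E\big[M(y-x)+\widehat F_h(y)\big]\le V_h(x)+1/H.$$

By (C.1) and $\gamma_0\ge1+\tau$,

$$f(y)+\mathbb EV_{h+1}(x^+(y))\le F_h(y)+\tau f(S).$$

Combine the last two inequalities and telescope over a block. The expected real cost of the block is at most

$$\mathbb E\sup_{x\in\Delta}V_1(x)+1+Hs_m+H\tau f(S).\tag{C.4}$$

**Step 4: One block of the benchmark.** Run $\pi$ on an independent copy of the system. Fix any $H$ consecutive periods and relabel them $1,\dots,H$. Let $x_t$ and $y_t$ be its states and actions, and let $\xi_t$ be the coupled scenarios. Redefine $y_{H+1}=y_1$.

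Set $Y_t=\mathbb E[y_t\mid\xi_1,\dots,\xi_H]$. The tuple $(y_t,\xi_1,\dots,\xi_{t-1})$ is independent of $(\xi_t,\dots,\xi_H)$, so $Y$ is a cyclic plan. Closing the cycle costs at most $1$. Jensen's inequality and (C.1) give

$$J(Y)\le1+\sum_{t=1}^H\mathbb E\big[M(y_t-x_t)+(\gamma_0+\tau)f(y_t)\big]+H\tau f(S).\tag{C.5}$$

Restrict the plan $\widehat W$ of Lemma 4.3 to the sampled scenarios. It is feasible in (3) for $h=1$. Every fixed index path selects $H$ independent scenarios with law $\nu$, so

$$\mathbb E\sup_{x\in\Delta}V_1(x)\le1+J(\widehat W)\le2+(1+\varepsilon)J(Y).\tag{C.6}$$

**Step 5: Summation.** Combine (C.4)–(C.6) and average over $S$. Use (C.3) together with $\min_\Delta f\le\mathbb Ef(y_t)=\mathbb EL_t$. The expected cost of any complete block of the algorithm is then at most

$$(1+\varepsilon)\sum_{t=1}^H\mathbb E\big[M(y_t-x_t)+\gamma L_t\big]+5+Hs_m+4H\tau\big(\mathbb Ef(S)-\min_\Delta f\big),$$

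where the sum runs over any chosen block of $\pi$.

The lost-sales function is 1-Lipschitz, so (C.3) also holds with $K$ replaced by $1$ in $s_m$. The error terms in the display therefore total $O((1+\kappa)\sqrt{n\log T})$.

The algorithm has at most $\lfloor T/H\rfloor$ complete blocks. Match them with disjoint blocks of $\pi$ and sum. The exploration phase and the last incomplete block occupy $O(nT^{3/4})$ periods, each costing at most $n+1$. This proves the theorem. □

## D Proof of the Lower Bound

*Proof of Theorem 5.3.* We use the following result of Petrank (1994). There are constants $B$ and $\delta\in(0,1)$ for which this problem is NP-hard. The input is a family of $N$ triples on $3q$ elements, with each element in at most $B$ triples. The task is to distinguish two cases:

- **YES:** some $q$ triples are pairwise disjoint.
- **NO:** every pairwise disjoint subfamily has at most $(1-\delta)q$ triples.

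Note that $N\le Bq$. Set

$$r=\frac{48B}{\delta},\qquad c_1=\frac{\delta}{256Br},\qquad c_0=\frac{c_1(\kappa-1)}{9\kappa^2}.$$

**Hard instance family.** We use a fleet of size $12q$ and normalize at the end.

The *hub* consists of a depot and one location for each triple. Each element $e$ has two *remote* locations, $e^+$ and $e^-$. Repositioning costs $c_0$ within the hub and $1$ between all other pairs. Lost demand costs $1/\kappa$ at the triples and $1$ elsewhere. The costs are symmetric and their ratio is $\kappa$.

In each period, draw $\theta\in\{1/2,1\}$ and $s\in\{+1,-1\}$ uniformly and independently. Demand is as follows.

- Triple $i$ has demand $3\theta$, split equally among the locations $e^s$ with $e\in i$.
- The depot has demand $3q\theta$, split equally among all locations $e^{-s}$.
- Each remote location has demand $\theta$, bound for the depot.

Put $v_0=9(N-q)/(4\kappa)$.

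**YES case.** Stock $3$ units at each triple of a perfect matching, $3q$ at the depot and $1$ at each remote location. Every remote location sends and receives exactly $\theta$. Repositioning is needed only within the hub, and demand is lost only at unmatched triples. Allowing for the initial move,

$$\mathrm{BS}_T\le T(v_0+3qc_0)+12q.\tag{D.1}$$

**NO case.** Fix any dynamic policy. Let $\mathcal R$ be the expected total volume moved on unit-cost arcs, plus the expected total demand lost outside the triples. Let $\mathcal S$ be the expected total demand served at the triples.

*Step 1: Every allocation has many bad elements.* For $y\ge0$, define

$$\Gamma_e(y,\theta)=\sum_{i\ni e}\min\{y_i/3,\theta\}-\theta.$$

Call $e$ *good* if $|\Gamma_e(y,\theta)|<1/4$ for both values of $\theta$, and *bad* otherwise. Call triple $i$ *heavy* if $y_i/3>1/2$. A good element satisfies

$$\sum_{i\ni e}\min\{y_i/3,1\}>\frac34>\sum_{i\ni e}\min\{y_i/3,1/2\}.$$

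The two sums differ, so $e$ lies in a heavy triple. The second sum is below $1$, so it lies in only one.

The heavy triples with three good elements are therefore pairwise disjoint. Each bad element lies in at most $B$ triples. If there are $n_{\rm bad}$ bad elements, this disjoint family misses at most $(1+2B)n_{\rm bad}\le3Bn_{\rm bad}$ elements. It must miss at least $3\delta q$, so $n_{\rm bad}\ge\delta q/B$.

*Step 2: Bad elements force cost.* Put $z_e(y)=y_{e^+}-y_{e^-}$ and

$$\Psi(y)=\sum_e\psi_r(z_e(y))\in[0,12q].$$

Since $\sum_e|z_e(y)|\le12q$, at most $24q/r=\delta q/(2B)$ elements have $|z_e(y)|>r/2$. At least $\delta q/(2B)$ elements are thus bad and satisfy $|z_e(y)|\le r/2$.

For each such element, $|\Gamma_e|\ge1/4$ with probability at least $1/2$. The sign $s$ is centered and independent of $\theta$. Hence (A.1) and (A.2) give, for every allocation $y$,

$$\mathbb E\sum_e\psi_r\big(z_e(y)+s\Gamma_e(y,\theta)\big)-\Psi(y)\ge\frac{\delta q}{2B}\cdot\frac1{64r}=2c_1q.$$

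Customer trips change $z_e$ by $s\Gamma_e(y,\theta)$, up to errors whose absolute values sum to at most the demand lost outside the triples. Repositioning changes the vector $(z_e)_e$, in $\ell_1$ norm, by at most twice the volume moved on unit-cost arcs. Since $\psi_r$ is 1-Lipschitz, telescoping gives $2c_1qT-2\mathcal R\le12q$. That is,

$$\mathcal R\ge c_1qT-6q.\tag{D.2}$$

*Step 3: Extra sales do not compensate.* In each period, the net customer flow out of the hub is at least the demand served at the triples, minus $3q\theta$, minus the demand lost at the depot. The hub's inventory stays in $[0,12q]$, and $\mathbb E\theta=3/4$. Therefore

$$\mathcal S-\tfrac94qT\le\mathcal R+12q.$$

Together with (D.2), this gives

$$\begin{aligned}
\mathrm{Cost}_T&\ge\mathcal R+\frac1\kappa\Big(\frac94NT-\mathcal S\Big)\\
&\ge Tv_0+\Big(1-\frac1\kappa\Big)\mathcal R-12q\\
&\ge T(v_0+u)-18q,
\end{aligned}\tag{D.3}$$

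where $u=c_1(\kappa-1)q/\kappa$.

**The gap.** We have $3qc_0\le u/3$ and $v_0+3qc_0\le4Bq/\kappa$. With $c_*=c_1/(12B)$, it follows that

$$\big(1+c_*(\kappa-1)\big)(v_0+3qc_0)\le v_0+\tfrac23u.$$

Now divide all inventories and demands by $12q$. By (D.1) and (D.3), the assumed algorithm has expected average costs in the YES and NO cases that are separated by the constant $c_1(1-1/\kappa)/36$, up to an error $O_\kappa(1/T)+\mathrm{poly}(n)T^{-a}$.

Here $n=N+6q+1$. Taking $T$ to be a sufficiently large polynomial in $n$ makes the error negligible. The normalized period costs are bounded by a constant. Averaging a constant number of simulated runs therefore distinguishes the two cases with probability at least $2/3$. □
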